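\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\hM}{\mathsf{h}_{\rm max}}
\newcommand{\hm}{\mathsf{h}_{\rm min}}
\newcommand{\PM}{\Phi_{\rm max}}
\newcommand{\Pm}{\Phi_{\rm min}}
\newcommand{\Cb}{\mathcal{C}^{\rm(bi)}}
\newcommand{\Cu}{\mathcal{C}^{\rm(uni)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Zi}{\mathbb{Z}[\mathrm{i}]}

\begin{document}

\title{The Worst-Case Pre-log Loss of Unilateral Cooperation in the Two-user Multiple Access Channel with Independent Additive Noises is a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian noise, the capacity region of the cooperative two-user Multiple Access Channel (MAC) is known to be achieved to within a constant gap by unilateral cooperation, where only the user with the stronger link to the destination listens. This paper determines how much of that result survives when the noises are additive, memoryless and independent, but not necessarily Gaussian. For both Full-Duplex (FD) and Half-Duplex (HD) users we show the following. (a) There are channels, Gaussian except for a specially designed SNR-dependent discrete interference at the strong user, on which bilateral cooperation achieves the interference-free degrees-of-freedom region, while unilateral codes improve on no cooperation by at most an arbitrarily small prescribed pre-log. (b) On these channels the link left unused by unilateral cooperation has capacity $O((\log\log\SNR)^3)$, yet it multiplies the largest rate of the weak user by a factor that can be made arbitrarily close to two. (c) Two is the worst case: for all noises with finite variance and differential entropy, unilateral cooperation retains, up to 4~bits, the rate of the strong user and half the rate of the weak user. If the noise at the strong user is Gaussian, it loses at most 5~bits per user.
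\end{abstract}

\section{Introduction}

\subsection{The Additive-Noise Two-User Cooperative MAC}
We use the cooperative two-user MAC (Coop2MAC) of Tuninetti~\cite{tun}, but leave the noise distributions free. Users~1 and~2 have independent uniform messages $W_1,W_2$ of rates $R_1,R_2$ for node~3. In the FD case the complex-valued outputs are
\begin{align*}
Y_1&=\h_1X_2+Z_1,\qquad Y_2=\h_2X_1+Z_2,\\
Y_3&=\hM X_1+\hm X_2+Z_3 .
\end{align*}
The gains are constant and $|\hM|\ge|\hm|$, so user~1 is the {\em strong user} and user~2 the {\em weak user}. Each input has average power at most one. The three noises are mutually independent and i.i.d.\ in time. In the HD case user~$i$ also chooses, at each time, a state $\sigma_i\in\{0,1\}$. If $\sigma_i=0$ it listens and $X_i=0$. If $\sigma_i=1$ it transmits and $Y_i=Z_i$. Logarithms are in base two.

\subsection{Unilateral and Bilateral Cooperation}
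In a {\em bilateral} code the input and state of user~$i$ at time $t$ depend on $W_i$, on $Y_i^{t-1}$ and on private randomness. A code is {\em unilateral} if user~2 ignores $Y_2$, which is equivalent to setting $\h_2=0$. Nothing else is assumed about its structure. The two capacity regions, under vanishing average error probability, are denoted by $\Cb\supseteq\Cu$. We call $\h_2$ the {\em reverse link}.

\subsection{Generalized Degrees-of-Freedom (gDoF) Region}
Consider a sequence of channels indexed by a parameter $\SNR\to\infty$. Its gDoF region consists of the limit points $(r_1,r_2)$ of achievable pairs $(R_1,R_2)/\log\SNR$. We write $\Cb_{\rm gDoF}$ and $\Cu_{\rm gDoF}$ for the two classes of codes. If these regions differ, unilateral cooperation is not optimal to within any constant gap.

\subsection{Past Work}
For Gaussian noises, \cite{tun} showed that unilateral codes come within 2~bits (FD) and 4.82~bits (HD) of the cut-set bound, so the reverse link has no effect on the gDoF. Related results for Gaussian noise agree with this. Schemes without feedback approach the cut-set bound of the relay channel to within a constant under the HD constraint~\cite{cardone} and under noise correlation~\cite{zhouyu}. In larger networks, an acyclic subnetwork retains the unicast capacity to within a gap that does not depend on the gains~\cite{chern}.

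When $R_1=0$ the reverse link provides relay-to-source feedback. Such feedback does not change the cut-set bound, and is thus useless for degraded relay channels~\cite{ceg}. Improved achievable rates for other relay channels appear in~\cite{gabbai,wu}, and a capacity gain in a network with two source-destination pairs appears in~\cite{chaaban}. Gains much larger than the rate of the link that causes them were found in~\cite{noorzad,kosut} for networks with an additional facilitator node. We know of no published three-node memoryless example in which a relay-to-source link changes the pre-log.

Such an example needs a converse that lies far below the cut-set bound and that fails once feedback is allowed. Earlier improvements on the cut-set bound include~\cite{aleksic,wuozgur,egn}. Our converse uses independent samples from the posterior distribution of the relay, a device known as replicas in statistical physics~\cite{mm}. The channel is built from the expanders of Guruswami, Umans and Vadhan~\cite{guv}, whose linearity for suitable parameters was observed by Cheraghchi~\cite{cher}. The idea that a short query can greatly shorten a reply is familiar from Orlitsky's work on interactive communication~\cite{orlitsky}. Theorem~2 uses standard tools: the near-optimality of Gaussian inputs in additive noise~\cite{ze}, the relaying schemes of~\cite{ceg}, and the factor-of-two argument for partial-decode-forward, as in~\cite{jinkim}.

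\subsection{Paper Organization}
Section~\ref{sec:main} states the two theorems. Section~\ref{sec:ch} builds the example, which is analyzed for unilateral codes in Section~\ref{sec:uni} and for bilateral codes in Section~\ref{sec:bi}. Section~\ref{sec:arb} treats arbitrary noises, and Section~\ref{sec:conc} closes with some open questions.

\section{Main Contributions}\label{sec:main}
Take gains that scale as
\begin{align}
&|\hm|^2=\SNR^{1+o(1)},\quad |\h_1|^2=\SNR^{2+o(1)},\nonumber\\
&|\hM|^2=\SNR^{\beta},\quad\beta>1.\label{eq:exp}
\end{align}
With $\mathcal{CN}(0,1)$ noises, the gDoF regions without cooperation, with FD cooperation and with HD cooperation are the following subsets of $\mathbb{R}_+^2$~\cite{tun}:
\begin{align*}
\mathcal{D}^{\rm(no\text{-}coop)}&=\{r_1+r_2\le\beta,\ r_2\le1\},\\
\mathcal{D}^{\rm(FD)}&=\{r_1+r_2\le\beta,\ r_2\le2\},\\
\mathcal{D}^{\rm(HD)}&=\{r_1+r_2\le\beta,\ r_1+\beta r_2\le2\beta-1\}.
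\end{align*}
Unilateral codes achieve all three. We change only the law of $Z_1$.

\medskip
{\bf Theorem 1} (proved in Sections~\ref{sec:ch}--\ref{sec:bi}):
For every $\beta>1$ and $\delta>0$ there are $\alpha<\infty$ and a sequence of channels with $\SNR\to\infty$ that has the following properties. The gains satisfy~\eqref{eq:exp} and
\[
\log(1+|\h_2|^2)=O\big((\log\log\SNR)^3\big).
\]
The noises $Z_2,Z_3$ are $\mathcal{CN}(0,1)$, and $Z_1=Z_0+T$, where $Z_0\sim\mathcal{CN}(0,1)$ and $T$ is an independent, finite-valued interference with $|T|^2\le\SNR^\alpha$, whose law depends on $\SNR$. Moreover:
\begin{itemize}
\item $\Cb_{\rm gDoF}$ equals $\mathcal{D}^{\rm(FD)}$ in the FD case and $\mathcal{D}^{\rm(HD)}$ in the HD case.
\item In both cases $\Cu_{\rm gDoF}\subseteq\{r_1+r_2\le\beta,\ r_2\le1+\delta\}$.\hfill$\blacksquare$
\end{itemize}

For FD and $\beta=2$, bilateral cooperation is thus as good, in gDoF, as sharing both messages in advance, while unilateral cooperation is within $\delta$ of no cooperation. The reverse link is also useless on its own, since $R_2\le\log(1+|\hm|^2)$ whenever user~1 ignores $Y_1$. Setting $R_1=0$ gives a relay channel whose capacity is nearly doubled by a relay-to-source link of zero pre-log.

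\medskip
{\bf Theorem 2} (proved in Section~\ref{sec:arb}):
Let the independent noises have any laws with unit variance and finite differential entropy, and let $\mathsf{D}:=\log(\pi e)-h(Z_1)\ge0$. For FD or HD, for all gains and for every $(R_1,R_2)\in\Cb$:
\begin{itemize}
\item $\big([R_1-4]^+,\ \tfrac12[R_2-4]^+\big)\in\Cu$.
\item $\big([R_1-5]^+,\ [R_2-5-\mathsf{D}]^+\big)\in\Cu$.\hfill$\blacksquare$
\end{itemize}

Unit variance is only a normalization of the outputs, so Theorem~2 covers the channels of Theorem~1. On those channels the ratio of the largest unilateral $r_2$ to the largest bilateral $r_2$ is at most $(1+\delta)/2$ for FD with $\beta\ge2$, and at most $(1+\delta)/(2-1/\beta)$ for HD. Hence, in both cases, {\em the factor $1/2$ cannot be increased, whatever constant replaces the 4~bits.} The second item shows that the constant-gap optimality of unilateral cooperation does not need $Z_2$ or $Z_3$ to be Gaussian.

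\section{The Channel Construction}\label{sec:ch}
The interference will leave user~1 with a randomly chosen hash of the symbol of user~2, hidden in a list of false values. The hash would double what the destination learns, but the list is too expensive to forward. If user~2 is told which hash function was used, it can cheaply point out the true value. Without that knowledge it cannot.

\subsection{Parameters}
Fix an integer $\kappa\ge2$ with $(\beta+4)/\kappa\le\delta$, and let $k:=\kappa^\kappa$. The channels are indexed by a large integer $a$. Choose a prime $p$ with $8^a<p<2\cdot8^a$ and set
\begin{align*}
&m:=2^a,\quad d:=am,\quad q:=p^a,\quad B:=2p,\\
&\SNR:=B^d,\quad n:=d\log p,\\
&M:=p^{d-m},\quad L:=p^{m+2}+1,\quad \epsilon:=2m^2/p .
\end{align*}
Asymptotic notation refers to $a\to\infty$ with $\beta$ and $\kappa$ fixed, uniformly over codes and block lengths. We have $n=(1-o(1))\log\SNR$ and $\epsilon\to0$. Each of $d$, $\log B$, $\log q$, $\log L$ and $n-\log M$ is $o(n)$. The gains are
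\[
\h_1=B^{d+1},\ \ \hm=B^{d/2+1},\ \ \hM=B^{\beta d/2},\ \ \h_2=q^{a/2}.
\]
They satisfy~\eqref{eq:exp}. Also $\log(1+\h_2^2)=O(a^3)$ and $\log\log\SNR\ge a$.

\subsection{The Hash Functions}
Let $\mathcal{U}$ be the additive group of polynomials over $\F_q$ of degree less than $2m$. Let $g$ be irreducible of degree $2m$ over $\F_q$, and let $b:=p^{a-1}$. For $s\in\F_q$ define $f_s:\mathcal{U}\to\F_q^m$ by
\[
f_s(u):=\Big(\big(u^{b^i}\bmod g\big)(s)\Big)_{i=0}^{m-1}.
\]
Because $b$ is a power of the characteristic, each $f_s$ is additive. By \cite[Thm.~3.3]{guv}, every $\mathcal{A}\subseteq\mathcal{U}$ with $|\mathcal{A}|\le b^m$ satisfies
\[
\sum_{s\in\F_q}|f_s(\mathcal{A})|\ge\big(q-(2m-1)(b-1)m\big)|\mathcal{A}|.
\]
Since $b^m=M$, for $S$ uniform on $\F_q$ we obtain
\begin{equation}\label{eq:guv}
\E|f_S(\mathcal{A})|\ge(1-\epsilon)|\mathcal{A}|\quad\text{whenever }|\mathcal{A}|\le M.
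\end{equation}

We identify $\F_q^m$, as an additive group, with the field $\F$ of size $p^d=2^n$. Likewise we identify $\mathcal{U}$ with $(\F_p^2)^d$. Thus $u=(u_1,\dots,u_d)$, where each digit $u_j$ is a Gaussian integer with real and imaginary parts in $[0:p-1]$, and addition in $\mathcal{U}$ is digit-wise modulo $p$. The lower half $u^-:=(u_j)_{j\le d/2}$ and the upper half $u^+:=(u_j)_{j>d/2}$ each take $2^n$ values. Put
\[
\nu(u):=\sum_{j=1}^d u_jB^j\in B\,\Zi .
\]

\subsection{The List Channel}
Fix $\Omega\subset\F$ with $|\Omega|=L$. Let $S\in\F_q$, $\Pi\in\Omega$ and a polynomial $Q$ over $\F$ of degree less than $k-1$ be uniform, mutually independent, and independent of the input. The {\em list channel} maps $U\in\mathcal{U}$ to $O:=(S,P)$, where
\begin{equation}\label{eq:list}
P(z):=F+(z-\Pi)Q(z),\qquad F:=f_S(U).
\end{equation}
Given $(U,S,\Pi)$, the polynomial $P$ is uniform over the $2^{(k-1)n}$ polynomials of degree less than $k$ with $P(\Pi)=F$. So $F$ is one of the $L$ values of $P$ on $\Omega$, at the undisclosed position $\Pi$.

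\subsection{The Interference}
Let $A$ be uniform on $\mathcal{U}$ and independent of $(S,\Pi,Q)$. Let $\lambda$ be an injection from the $q2^{kn}$ pairs (element of $\F_q$, polynomial over $\F$ of degree less than $k$) into the Gaussian integers with both parts in $[0,\sqrt{q2^{kn}}]$. Define
\begin{align*}
\widetilde P(z)&:=f_S(A)-(z-\Pi)Q(z),\\
T&:=\nu(A)+B^{d+1}\lambda(S,\widetilde P).
\end{align*}
Then $|T|^2\le\SNR^{k+2+o(1)}$, so $\alpha=k+3$ works for large $a$. By additivity, for every $U$ the polynomial in~\eqref{eq:list} is
\begin{equation}\label{eq:key}
P=f_S(U+A)-\widetilde P .
\end{equation}

\section{The Unilateral Case}\label{sec:uni}
We first bound what a relay can convey about the input of the list channel, and then reduce the Coop2MAC to that problem.

\subsection{One Use of the List Channel}
The first lemma says that, for any input law, two different explanations of an output rarely use the same list position.

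\medskip
{\bf Lemma 1:} Let $U$ have any law $\mu$. Given $O$, let $(U',\Pi')$ be a conditionally independent copy of $(U,\Pi)$. Then
\[
\PP[U\ne U',\ \Pi=\Pi']\le\epsilon':=4\epsilon+8/p .
\]

{\em Proof:} Let $\mu_s$ be the law of $f_s(U)$, and let $\mathcal{T}_s$ consist of $M/p$ elements of $\F$ with the largest $\mu_s$-probabilities. Order $\mathcal{U}$ by nonincreasing $\mu$-probability. Call $(u,s)$ {\em bad} if $f_s(u)\in\mathcal{T}_s$ and some earlier element has the same image under $f_s$ as $u$. We first show that
\begin{equation}\label{eq:bad}
\PP[(U,S)\text{ is bad}]\le2\epsilon+1/p .
\end{equation}
Cut the ordered set into consecutive blocks $\mathcal{A}_1,\mathcal{A}_2,\dots$ of size $M$.

For $i\le M$, let $\theta_i$ be the probability over $S$ that the $i$th element has the same image as an earlier one. Applying~\eqref{eq:guv} to the first $j$ elements gives $\sum_{i\le j}\theta_i\le\epsilon j$ for all $j\le M$. As $\mu$ is nonincreasing, summation by parts shows that $\mathcal{A}_1$ contributes at most $\epsilon\mu(\mathcal{A}_1)\le\epsilon$ to~\eqref{eq:bad}.

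For $i\ge2$, each element of $\mathcal{A}_i$ has probability at most $\mu(\mathcal{A}_{i-1})/M$. At most $|\mathcal{T}_s|+M-|f_s(\mathcal{A}_i)|$ of them are mapped into $\mathcal{T}_s$. By~\eqref{eq:guv} this count has mean at most $M/p+\epsilon M$. The blocks with $i\ge2$ therefore contribute at most $1/p+\epsilon$ in total, which gives~\eqref{eq:bad}.

If $\Pi=\Pi'$ then $f_S(U')=f_S(U)=F$. If moreover $U\ne U'$ and $F\in\mathcal{T}_S$, then $(U,S)$ or $(U',S)$ is bad. This has probability at most $4\epsilon+2/p$.

It remains to bound $\PP[\Pi=\Pi',F\notin\mathcal{T}_S]$. By Bayes' rule the posterior probability of position $z$ is proportional to $\mu_S(P(z))$. Let $K$ be the number of $z\in\Omega\setminus\{\Pi\}$ with $P(z)\in\mathcal{T}_S$. When $F\notin\mathcal{T}_S$,
\[
\PP[\Pi'=\Pi\,|\,U,\Pi,O]=\frac{\mu_S(F)}{\sum_{z\in\Omega}\mu_S(P(z))}\le\frac1{1+K}.
\]
Given $(U,S,\Pi)$, the values $P(z)$ for $z\ne\Pi$ are uniform and pairwise independent, because $k-1\ge2$. So $K$ has conditional mean $(L-1)(M/p)2^{-n}=p$ and conditional variance at most $p$. By Chebyshev's inequality $K<p/2$ has probability at most $4/p$. Thus $\E[1/(1+K)]\le6/p$, and the lemma follows.\hfill$\blacksquare$

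\subsection{Many Uses of the List Channel}
Bold letters denote sequences of length $N$.

\medskip
{\bf Lemma 2:} Let $\bm U$ have any law on $\mathcal{U}^N$. Let $\bm O$ be given by~\eqref{eq:list}, with the triples $(S_t,\Pi_t,Q_t)$ i.i.d.\ and independent of $\bm U$. Then every function $J$ of $\bm O$ satisfies
\begin{multline*}
I(\bm U;J,\bm U^+)\le Nn\Big(1+\frac4\kappa+k\epsilon'\Big)+\frac{H(J)}\kappa\\
+N\big(2\log L+\log(k+1)\big).
\end{multline*}

{\em Proof:} Given $\bm O$, draw conditionally independent copies $(\bm U^{(i)},\bm\Pi^{(i)})$, $i\ge1$, of $(\bm U,\bm\Pi)$. We call them replicas. Their hashes are
\[
F^{(i)}_t:=f_{S_t}(U^{(i)}_t)=P_t(\Pi^{(i)}_t).
\]
The triple $(S_t,\Pi_t,Q_t)$ is independent of $(U_t,(O_{t'})_{t'\ne t})$. We may therefore condition on $(O_{t'})_{t'\ne t}$ and apply Lemma~1 with $\mu$ equal to the conditional law of $U_t$. This gives, for all $t$ and $i$,
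\begin{equation}\label{eq:coll}
\PP[U_t\ne U_t^{(i)},\ \Pi_t=\Pi_t^{(i)}]\le\epsilon'.
\end{equation}

{\em Step 1: choice of a genie.} Let
\[
w_j:=\frac1N\sum_{t=1}^N\PP\big[U_t\notin\{U^{(1)}_t,\dots,U^{(j)}_t\}\big].
\]
This sequence is nonincreasing and lies in $[0,1]$. Hence there is a $j\in\{1,\kappa,\dots,\kappa^{\kappa-1}\}$ such that $\ell:=\kappa j\le k$ satisfies
\begin{equation}\label{eq:pig}
w_\ell\ge w_j-1/\kappa .
\end{equation}
Put $V:=(\bm S,J,\bm U^{(1)},\dots,\bm U^{(j)})$. Since $\bm U\to\bm O\to V$ is a Markov chain,
\begin{align}
I(\bm U;J,\bm U^+)&\le I(\bm U;V)+H(\bm U^+|V)\nonumber\\
&=I(\bm U;\bm O)-I(\bm U;\bm O|V)+H(\bm U^+|V).\label{eq:three}
\end{align}

{\em Step 2: the three terms.} We have $H(\bm P|\bm S)\le Nkn$ and
\begin{equation}\label{eq:HP}
H(\bm P|\bm S)\ge H(\bm P|\bm S,\bm U)\ge N(k-1)n .
\end{equation}
Therefore
\begin{equation}\label{eq:t1}
I(\bm U;\bm O)=I(\bm U;\bm P|\bm S)\le Nn .
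\end{equation}
Given $V$, one can describe $U_t^+$ by naming a replica that agrees with $U_t$, or by declaring that none does and spending $n$ bits. So
\begin{equation}\label{eq:t3}
H(\bm U^+|V)\le N\log(k+1)+Nnw_j .
\end{equation}
Finally, $\bm F$ is a function of $(\bm U,V)$ and takes at most $L^N$ values given $\bm O$. So
\begin{equation}\label{eq:t2}
I(\bm U;\bm O|V)\ge I(\bm F;\bm O|V)\ge H(\bm F|V)-N\log L .
\end{equation}
We now show that $H(\bm F|V)$ nearly cancels the term $Nnw_j$.

{\em Step 3: interpolation from fresh replicas.} Let $\bm F^*$ and $\bm\Pi^*$ collect the hashes and positions of the $\ell$ replicas numbered $j+1,\dots,j+\ell$. For each of them $(V,\bm F^{(i)})$ has the law of $(V,\bm F)$. Since $H(V|\bm S)\le H(J)+2jNn$,
\begin{align}
\ell H(\bm F|V)&\ge H(\bm F^*|V)\nonumber\\
&\ge H(\bm F^*|\bm S)-H(J)-2jNn .\label{eq:s1}
\end{align}
Let $c_t\le\ell\le k$ be the number of distinct positions that these replicas use at time $t$. The pair $(\bm F^*,\bm\Pi^*)$ fixes $P_t$ at $c_t$ points, which leaves $2^{(k-c_t)n}$ polynomials. Hence
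\[
H(\bm P|\bm S)\le H(\bm F^*|\bm S)+\ell N\log L+n\sum_t(k-\E c_t),
\]
and~\eqref{eq:HP} gives
\begin{equation}\label{eq:s2}
H(\bm F^*|\bm S)\ge n\sum_t\E c_t-Nn-\ell N\log L .
\end{equation}
Now $c_t$ is at least the number of these replicas whose position is shared with none of the others. By exchangeability, and then by~\eqref{eq:coll} and a union bound,
\begin{align}
\sum_t\E c_t&\ge\ell\sum_t\PP\big[\Pi_t\notin\{\Pi_t^{(1)},\dots,\Pi_t^{(\ell)}\}\big]\nonumber\\
&\ge\ell N(w_\ell-k\epsilon').\label{eq:s3}
\end{align}
Combine \eqref{eq:s1}--\eqref{eq:s3}, divide by $\ell=\kappa j\ge\kappa$, and use~\eqref{eq:pig}. The result is
\[
H(\bm F|V)\ge Nn\Big(w_j-\frac4\kappa-k\epsilon'\Big)-N\log L-\frac{H(J)}\kappa .
\]
Substituting this and \eqref{eq:t1}--\eqref{eq:t2} into~\eqref{eq:three} proves the lemma.\hfill$\blacksquare$

\subsection{Upper Bound for the Coop2MAC}
It suffices to treat FD codes, because an FD user can imitate an HD user by replacing its output with a privately generated noise sample whenever it transmits. Fix a unilateral code of length $N$, and let $W_0$ collect $W_1$ and all private randomness.

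Floors and remainders act separately on real and imaginary parts. We use the bound
\begin{equation}\label{eq:int}
H(\Theta)\le\log\big(\pi e(1+\E|\Theta|^2)\big)\quad\text{for }\Theta\in\Zi,
\end{equation}
which follows by adding to $\Theta$ an independent variable uniform on a unit square.

{\em Step 1: extraction of a list channel.} The input $X_{2,t}$ is an arbitrary complex number. Put $\widetilde X_t:=\h_1X_{2,t}+Z_{0,t}$, and define $U_t\in\mathcal{U}$ by the digits
\[
U_{t,j}:=\lfloor\widetilde X_t/B^j\rfloor\bmod p,\qquad j\in[1:d].
\]
Let $O_t$ be given by~\eqref{eq:list}, with the triple $(S_t,\Pi_t,Q_t)$ that generates $T_t$. Define the side information
\[
\Xi_t:=(E_t,\Lambda_t):=\big(\widetilde X_t-\nu(U_t),\ \nu(U_t)+\nu(A_t)\big).
\]
Since $B=2p$, the sum $\Lambda_t$ has no carries in base $B$, and so it determines $U_t+A_t$. By~\eqref{eq:key},
\[
Y_{1,t}=E_t+\Lambda_t+B^{d+1}\lambda\big(S_t,\,f_{S_t}(U_t+A_t)-P_t\big)
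\]
is a function of $(\Xi_t,O_t)$. Consequently
\[
J:=\big(\lfloor\hM X_{1,t}\rfloor\big)_{t=1}^N
\]
is a function of $(W_0,\bm\Xi,\bm O)$. By~\eqref{eq:int}, Jensen's inequality and the power constraint,
\begin{equation}\label{eq:HJ}
H(J)\le N(\beta n+o(n)).
\end{equation}
The chain rule gives
\begin{align}
I(W_2;\bm Y_3)\le{}&I(W_2;\bm\Xi|W_0)+I(W_2;J,\bm U^+|W_0,\bm\Xi)\nonumber\\
&+I(W_2;\bm Y_3|W_0,\bm\Xi,J,\bm U^+).\label{eq:split}
\end{align}

{\em Step 2: the first term.} The channel from $X_{2,t}$ to $\Xi_t$ is memoryless and is used without feedback, so this term is at most $\sum_tI(X_{2,t};\Xi_t)$. The variable $E_t$ is determined by three pieces:
\begin{itemize}
\item The remainder $\widetilde X_t\bmod B$. It lies in a square of area $B^2$. Given $X_{2,t}$ it is a wrapped Gaussian, with density at most $(\pi^{-1/2}+1/B)^2<1$. It thus carries at most $2\log B$ bits about $X_{2,t}$.
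\item For each $j\in[1:d]$, two bits that tell whether the real and imaginary parts of the $j$th base-$B$ digit of $\widetilde X_t$ are at least $p$.
\item The quotient $\lfloor\widetilde X_t/B^{d+1}\rfloor$. Its entropy, averaged over $t$, is $O(1)$ by~\eqref{eq:int} and the power constraint.
\end{itemize}
Furthermore,
\begin{align*}
I(X_{2,t};\Lambda_t|E_t)&\le H(\Lambda_t)-H(\Lambda_t|X_{2,t},\widetilde X_t)\\
&\le2d\log B-2d\log p=2d .
\end{align*}
The first term is therefore at most $N(2\log B+4d+O(1))=N\,o(n)$.

{\em Step 3: the second term.} Because the code is unilateral, $(W_0,W_2,\bm U,\bm\Xi)$ is a function of $(W_0,W_2,\bm Z_0,\bm A)$. It is therefore independent of $(\bm S,\bm\Pi,\bm Q)$. This is the property that a reverse link would destroy. It implies that the second term is at most $I(\bm U;J,\bm U^+|W_0,\bm\Xi)$, and that Lemma~2 applies given each value of $(W_0,\bm\Xi)$. Averaging, and using~\eqref{eq:HJ} and $k\epsilon'\to0$, we bound the second term by
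\[
Nn\Big(1+\frac{4+\beta}\kappa\Big)+N\,o(n).
\]

{\em Step 4: the third term.} Note that
\[
\hm X_{2,t}=B^{-d/2}\big(E_t+\nu(U_t)-Z_{0,t}\big).
\]
After a function of $(J,E_t,U_t^+)$ is subtracted, $Y_{3,t}$ becomes
\[
(\hM X_{1,t}\bmod1)+B^{-d/2}\Big(\sum_{j\le d/2}U_{t,j}B^j-Z_{0,t}\Big)+Z_{3,t},
\]
which has second moment $O(B^2)$. The noise $\bm Z_3$ is independent of the inputs, the messages and all the conditioning variables. The third term is thus at most $N(2\log B+O(1))=N\,o(n)$.

\medskip
By~\eqref{eq:split} and Fano's inequality, every pair in $\Cu$ has $R_2\le(1+\delta)n+o(n)$, so $r_2\le1+\delta$. The bound $r_1+r_2\le\beta$ holds for all codes and is shown next.

\section{The Bilateral Case}\label{sec:bi}
Call $(\gamma,\tau)$ {\em admissible} if $\gamma\in[0,1]$ and either $\tau=1$ (FD) or $\tau=1-\gamma$ (HD). These are the fractions of time in which user~1 listens and transmits. Let $Y_3':=\hm X_2+Z_3$.

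\subsection{Cut-set Upper Bound}
We derive this bound for general noises, since both theorems use it. With $G\sim\mathcal{CN}(0,1)$ independent of everything else, let
\begin{align*}
\PM&:=I(G;\hM G+Z_3),\\
\Pm&:=I(G;\hm G+Z_3),\\
\Psi&:=I(G;\h_1G+Z_1,\ \hm G+Z_3).
\end{align*}
For a fixed vector $v$ and a scalar $X$ independent of a noise vector $Z$ we have, in the manner of~\cite{ze},
\begin{align}
I(X;vX+Z)&\le I(X,G;v(X+G)+Z)\nonumber\\
&\le I(X;X+G)+I(G;vG+Z)\nonumber\\
&\le\log(1+\E|X|^2)+I(G;vG+Z).\label{eq:ze}
\end{align}

In the HD case the cut-set bound~\cite{egk} gives, for some input law that meets the power constraints,
\begin{align*}
R_2&\le I(X_2;Y_1,Y_3'|X_1,\sigma_1),\\
R_1+R_2&\le H(\sigma_1)+I(X_1,X_2;Y_3|\sigma_1).
\end{align*}
Let $\gamma:=\PP[\sigma_1=0]$. Apply~\eqref{eq:ze} given each value of the conditioning variables, and average the logarithms by Jensen's inequality. We take $X=X_2$, except in the sum-rate bound with $\sigma_1=1$. There we take $v=\hM$ and $X=X_1+(\hm/\hM)X_2$, so that $|X|^2\le2|X_1|^2+2|X_2|^2$. (The case $\hM=0$ is trivial.) Since $1+\log5<4$, we obtain
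\begin{align}
R_2&\le\Pm+\gamma(\Psi-\Pm)+1,\label{eq:cs1}\\
R_1+R_2&\le\Pm+\tau(\PM-\Pm)+4 .\label{eq:cs2}
\end{align}
In the FD case the same steps, without $\sigma_1$, give these bounds with $\gamma=\tau=1$. So every pair in $\Cb$ satisfies \eqref{eq:cs1}--\eqref{eq:cs2} for some admissible $(\gamma,\tau)$.

For the channels of Section~\ref{sec:ch}, $Z_3$ is Gaussian and, by data processing, $\Psi\le\log(1+\h_1^2+\hm^2)$. Hence
\[
r_2\le1+\gamma,\qquad r_1+r_2\le1+\tau(\beta-1)\le\beta .
\]
For FD this gives $\mathcal{D}^{\rm(FD)}$. For HD, adding $\beta-1$ times the first inequality to the second gives $r_1+\beta r_2\le2\beta-1$, and thus $\mathcal{D}^{\rm(HD)}$.

\subsection{Achievability}
Fix a set $\mathcal{A}_0$ of $M$ lower halves. Let $U$ be uniform on $\{u:u^-\in\mathcal{A}_0\}$, so that $H(U)=2n-o(n)$. Let $X_2=\nu(U)/\h_1$, which satisfies $|X_2|\le1$. A $\mathcal{CN}(0,1)$ variable has modulus at least $B/4$ with probability $\eta:=e^{-B^2/16}=o(1)$.

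{\em What user~1 receives.} Its output is $\nu(U)+T+Z_0$. The point $\nu(U)+T$ lies in $B\,\Zi$. Its base-$B$ expansion has no carries, so it reveals $U+A$ and $(S,\widetilde P)$, and hence $O$ by~\eqref{eq:key}. By rounding to $B\,\Zi$, user~1 forms an estimate $\widehat O=(\widehat S,\widehat P)$, with values in the range of $O$, that equals $O$ with probability at least $1-\eta$. Put $\widehat F:=f_{\widehat S}(U)$. When $\widehat O=O$, it is one of the $L$ listed values, so
\begin{equation}\label{eq:a1}
H(\widehat F|\widehat O)\le1+\log L+\eta n=o(n).
\end{equation}
By~\eqref{eq:guv}, for each fixed $U^+$ the symbol $U$ can be recovered from $(S,F)$ with probability at least $1-\epsilon$. If $U^+$ is fixed to zero, $U$ can thus be recovered from $(\widehat O,\Pi)$ with probability at least $1-\epsilon-\eta$. Fano's inequality and $H(\Pi)=\log L$ give
\begin{equation}\label{eq:a2}
I(U;Y_1|U^+=0)\ge n-o(n).
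\end{equation}

{\em What the destination receives.} In $Y_3'=B^{-d/2}\nu(U)+Z_3$ the upper digits contribute a point of $B\,\Zi$ that determines $U^+$. The lower digits contribute a number with both parts in $[0,B/2)$. So $Y_3'$ reveals $U^+$ whenever $|Z_3|<B/4$, and $(Y_3',\widehat S,\widehat F)$ reveals $U$ with probability at least $1-\epsilon-2\eta$. By Fano's inequality,
\begin{align}
I(U;Y_3')&\ge n-o(n),\label{eq:a3}\\
I(U;Y_3',\widehat S,\widehat F)&\ge2n-o(n).\label{eq:a4}
\end{align}

{\em The scheme.} Fix an admissible $(\gamma,\tau)$ with $\gamma<\tau(\beta-1)$. We use many blocks, with independent random codebooks. Each block has three phases.
\begin{enumerate}
\item {\em Data} ($N$ channel uses). User~2 sends a new message with a codebook drawn i.i.d.\ from the law of $U$. User~1 records $\widehat O$ in $\gamma N$ slots. In $\tau N$ slots it sends a Gaussian codeword that carries its own new message and the pairs $(\widehat S,\widehat F)$ of the previous block.
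\item {\em Query.} User~1 sends the $\gamma N$ values $\widehat S$ over the reverse link, while user~2 listens. That link has capacity above $a\log q$, so $N/a$ channel uses suffice.
\item {\em Reply.} User~2 computes the values $\widehat F$ and sends their Slepian--Wolf bin index to user~1, who listens and has $\widehat O$ as side information. On average over the codebook the pairs $(\widehat F,\widehat O)$ are i.i.d. By~\eqref{eq:a1} the index needs $N\,o(n)$ bits, and by~\eqref{eq:a2} it can be delivered in $N\,o(1)$ channel uses.
\end{enumerate}
The last two phases take a vanishing fraction of the time as $a\to\infty$.

The destination first decodes the codeword of user~1, treating user~2 as noise. Gaussian noise is the worst noise for a Gaussian input, so this succeeds at rates below
\[
\tau\log\Big(1+\frac{\hM^2}{1+\hm^2}\Big)=\tau(\beta-1)n+o(n).
\]
Of this rate, $\gamma(n+\log q)$ is spent on the pairs $(\widehat S,\widehat F)$. The destination subtracts the codeword and obtains $Y_3'$ throughout the data phase. For the previous block it now has the outputs of the memoryless channel in~\eqref{eq:a4} in $\gamma N$ slots, and those of~\eqref{eq:a3} in the others. It can therefore decode user~2 at rate $(1+\gamma)n-o(n)$. We have achieved
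\[
(r_1,r_2)=\big(\tau(\beta-1)-\gamma,\ 1+\gamma\big).
\]

For FD, let $\gamma\uparrow\min\{1,\beta-1\}$. For HD, let $\gamma\uparrow1-1/\beta$, which gives $(0,2-1/\beta)$. Time sharing with the non-cooperative points $(\beta,0)$ and $(\beta-1,1)$, and lowering rates, yields all of $\mathcal{D}^{\rm(FD)}$ and $\mathcal{D}^{\rm(HD)}$. Theorem~1 is proved.

\section{The Case of Arbitrary Noises}\label{sec:arb}
Let $(R_1,R_2)\in\Cb$, and take an admissible $(\gamma,\tau)$ for which \eqref{eq:cs1}--\eqref{eq:cs2} hold. Let $(R_1',R_2')$ be either of the two pairs in Theorem~2. We use independent $\mathcal{CN}(0,1)$ inputs, for which
\begin{align*}
I(X_1,X_2;Y_3)&\ge I(X_1;Y_3|X_2)=\PM,\\
I(X_1;Y_3)&=I(X_1,X_2;Y_3)-\Pm\ge\PM-\Pm .
\end{align*}
Also $\PM\ge\Pm$, because $\hM G$ is distributed as $\hm G$ plus an independent Gaussian.

If $R_2'\le\Pm$, the pair is achievable without cooperation, since $R_1'+R_2'\le\PM$ by~\eqref{eq:cs2}. So assume $\Delta:=R_2'-\Pm>0$. As in the previous section, user~1 can deliver any rate up to $\tau(\PM-\Pm)$ with a codeword that the destination decodes first and removes. Part of this rate will describe what user~1 heard in the previous block.

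\subsection{Achievability to within a Factor of Two}
Let $\Phi_1:=I(G;\h_1G+Z_1)$. The noises are independent, so $\Psi\le\Phi_1+\Pm$. By~\eqref{eq:cs1}, the first pair has $2R_2'\le\Pm+\gamma\Phi_1$. As $R_2'>\Pm$, it follows that $R_2'\le\gamma\Phi_1$.

In the slots where user~1 listens, user~2 sends a message of rate $\gamma\Pm+\Delta\le R_2'$, which user~1 can therefore decode. In the other slots it sends a message of rate $(1-\gamma)\Pm$. User~1 forwards a bin index of the first message at rate $\Delta$, and with it the destination decodes both messages from $Y_3'$. The total rate sent by user~1 is $R_1'+\Delta$, which is at most $\tau(\PM-\Pm)$ by~\eqref{eq:cs2}.

\subsection{Achievability to within $5+\mathsf{D}$ Bits}
In a listening slot let $\widehat Y_1:=Y_1+G'$, with $G'\sim\mathcal{CN}(0,1)$ independent, and let $\widehat\Psi:=I(X_2;\widehat Y_1,Y_3')$. Then
\begin{align*}
\Psi-\widehat\Psi&=I(X_2;Y_1|\widehat Y_1,Y_3')\le h(G')-h(Z_1|Z_1+G')\\
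&=h(Z_1+G')-h(Z_1)\le1+\mathsf{D}.
\end{align*}
By~\eqref{eq:cs1}, the second pair thus has $\Delta=\gamma'(\widehat\Psi-\Pm)$ for some $\gamma'\le\gamma$.

User~1 applies compress-forward~\cite{ceg,egk} to a fraction $\gamma'$ of the slots, so user~2 achieves $\Pm+\Delta=R_2'$. The Wyner--Ziv description has rate
\[
\gamma'I(Y_1;\widehat Y_1|Y_3')=\Delta+\gamma'I(Z_1;Z_1+G')\le\Delta+1 .
\]
Finally, $R_1'+\Delta+1\le\tau(\PM-\Pm)$ by~\eqref{eq:cs2}. Theorem~2 is proved.

\section{Conclusions}\label{sec:conc}
The approximate optimality of unilateral cooperation depends on the noise at the strong user. With independent noises of finite variance and differential entropy, the loss is bounded if that noise is Gaussian. In general the weak user can lose a fraction of its pre-log arbitrarily close to one half, and no more, for FD and HD alike. In our example a reverse link of zero pre-log recovers the entire loss, without backward or joint decoding.

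The example is a worst case: its interference is tailored to the gains, and the exponent $\alpha$ grows rapidly as $\delta\to0$. We do not know how large the loss can be when $\alpha$ is small, or whether a reverse link of bounded capacity can approach the factor of two.

\end{document}
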